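# Adjacency Fourier Bases on Geometric Graphs: Shape, Statistics and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the low-frequency vectors of the graph Fourier basis given by the adjacency matrix of a random geometric graph. The nodes form a Poisson process of intensity $N$ on a flat torus of dimension $d\le3$, and the mean degree $m$ satisfies $\log N\ll m\ll N^{1-d/4}$. For fixed $K$, we prove that the first $K$ basis vectors are asymptotically translates of one deterministic bump. The bump is the positive decaying solution of $\nabla^2Q-Q+Q^3=0$, dilated to an explicit width $\ell\to0$. The centers and the rescaled eigenvalues converge to a Poisson process, so the largest eigenvalue has Gumbel fluctuations. Finally, we study bandlimited approximation of a fixed continuous signal. For each fixed $\eta>0$, the first $\ell^{-(1-\eta)d}$ basis vectors capture almost none of its energy, while the first $C\ell^{-d}$ capture almost all of it.

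## I. Introduction

A graph Fourier transform expands data on a graph in the eigenvectors of a matrix that describes the graph. The usual choices are the adjacency matrix [2] and a graph Laplacian [3]. On geometric graphs the second choice is well understood: when the degrees grow fast enough, its low-frequency vectors converge to the Fourier modes of the underlying space [4], [5].

This paper concerns the first choice. Chen, Varma, Singh and Kovačević [1] observed that the first adjacency eigenvectors of a geometric graph sit in small regions, and that this basis approximates smooth data poorly. They proposed two measures of localization and asked what role such a transform plays if it does not describe global behavior. We answer this question for uniformly scattered nodes in dimension at most three.

The adjacency matrix is the degree matrix minus the Laplacian, so fluctuations of the node density act as a random potential. The leading eigenvectors are created by the rarest of these fluctuations. The main difficulty is that ordinary small-scale fluctuations also move the spectrum, and this shift cannot be neglected. We avoid computing it. We first show that the leading eigenvector of a typical small sample is nearly constant. We then show that a rare sample can be turned into a typical one by changing few nodes, and use the eigenvector of the typical sample to cancel the shift.

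**Contributions.** For Poisson nodes on the torus, $d\le3$ and $\log N\ll m\ll N^{1-d/4}$, we establish three results.

- *Shape.* Each of the first $K$ eigenvectors, with $K$ fixed, approaches a translate of one explicit profile (Theorem 1). This gives the exact asymptotics of the energy concentration ratio of [1] (Corollary 1). In the plane, such a vector occupies on the order of $m^2/\log(N/m^2)$ nodes.
- *Statistics.* The centers become independent and uniform. After deterministic centering and explicit scaling, the leading eigenvalues converge to a Poisson process (Theorem 1).
- *Approximation.* The bandwidth needed to approximate a fixed nonzero continuous signal is $\ell^{-d+o(1)}$ (Theorem 2). In the plane this is $(N/m^2)^{1+o(1)}$, even for a constant signal.

**Outline of the paper.** Section II sets up the model. Section III analyzes small samples. Section IV proves the results on shape and statistics, and Section V treats approximation. Section VI compares the results with earlier work.

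## II. Signal Processing on Geometric Graphs

Fix $d\in\{1,2,3\}$. Let $X=\{x_i\}$ be a Poisson process of intensity $N$ on $\mathbb R^d/\mathbb Z^d$. Put $W(x,y)=1$ if $|x-y|\le r$, and $W(x,y)=0$ otherwise. The adjacency matrix is $W_{ij}=W(x_i,x_j)$; its unit diagonal only shifts the eigenvalues by one. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and its orthonormal eigenvectors $\mathbf v_1,\mathbf v_2,\dots$ form the graph Fourier basis. The mean degree is $m=\omega_dNr^d$, where $\omega_d$ is the volume of the unit ball. Throughout, $N\to\infty$ and
$$Nr^d/\log N\to\infty,\qquad Nr^4\to0. \tag{1}$$

Let $Q$ be the unique positive radial solution in $H^1(\mathbb R^d)$ of $\nabla^2Q-Q+Q^3=0$. It is smooth, strictly decreasing in $|x|$ and exponentially decaying, and $\|Q\|_2^2=(1-d/4)\|Q\|_4^4$ [6], [7]. Define
$$t=\frac{d}{4-d}\log\frac1{Nr^4},\qquad \ell=\left(\frac{\|Q\|_4^4\,Nr^4}{8(d+2)^2\,t}\right)^{\frac1{4-d}},\qquad b=\frac{m\,r^2}{(d+2)(4-d)\,\ell^2t}.$$

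**Known tools.** We use the following three facts.

(T1) For real $V\in L^2(\mathbb R^d)$ and $f\in H^1(\mathbb R^d)$ with $\|f\|_2=1$,
$$\int \big(Vf^2-|\nabla f|^2\big)\le\big(\|V\|_2^2/\|Q\|_4^4\big)^{2/(4-d)}.$$
If both sides equal $1$, then $V=Q(\cdot-z)^2$ and $f=\pm Q(\cdot-z)/\|Q\|_2$ for some $z$. This is the dual form of the sharp Gagliardo–Nirenberg inequality [6]–[8].

(T2) A Poisson process of intensity $\nu$ satisfies the Mecke formula $\mathbb E\sum_{y\in X}F(X,y)=\nu\int\mathbb EF(X\cup y,y)\,dy$. It also satisfies $\operatorname{Var}F\le\nu\int\mathbb E(D_yF)^2dy$, where $D_yF=F(X\cup y)-F(X)$ [9].

(T3) A positive continuous function on $\mathbb R^d$ whose value at each point is its average over the unit ball around that point is constant [10].

**Units.** In all proofs we measure length in units of $\ell$. The intensity becomes $\nu=N\ell^d$ and the radius becomes $\varepsilon=r/\ell$. Put $\delta=\varepsilon^2/(2d+4)$. Since $t\le C\log N$ and $\varepsilon^{4-d}\asymp t/m$, condition (1) gives
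$$t\to\infty,\quad \varepsilon\to0,\quad \nu\delta^2=\frac{2t}{\|Q\|_4^4},\quad m\ge \frac{ct}{\varepsilon},\quad \ell^{-d}=e^t\,t^{O(1)}. \tag{2}$$
A *configuration* is a set of nodes. Its *fluctuation* is the signed measure that gives a set $S$ the mass
$$\xi(S)=\frac{\#(X\cap S)-\nu|S|}{\nu\delta}.$$
A *cell* is a dyadic cube of side $s_0\in(\varepsilon/8,\varepsilon/4]$. Nodes in equal or touching cells are adjacent.

**Definition 1.** A configuration is *regular* if every axis-parallel cube of side $s_0$, in any position, holds between half and twice its expected number of nodes. A sequence of configurations is *even* if, for each fixed $k$, the dyadic cubes of side $2^{-k}s_0$ hold $1+o(1)$ times their expected number, uniformly.

Even sequences are eventually regular. Consider a region of volume $A\geq1$. By Chernoff's bound, regularity fails there with probability at most $CA\varepsilon^{-d}e^{-cm}$. The same holds for evenness with a fixed $k$ and a fixed tolerance.

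For vectors on a configuration we use $\langle v,w\rangle=\nu^{-1}\sum_iv_iw_i$, with norm $\|v\|$. We write $\|v\|_q$ for the $L^q$ norm of the function that equals, on each cell, the root mean square of $v$ over that cell. We say that $v\to f$ in $L^q$ if for each $\eta>0$ there is a dyadic step function $g$ with $\|f-g\|_q\le\eta$ and $\limsup\|v-g\|_q\le\eta$. The index $N$ is suppressed.

## III. Foundations

In this section we work on a torus $\mathbb T_R$ whose side $R\ge4$ is a fixed power of two. Constants may depend on $R$. A regular configuration has a connected graph. Let $\lambda$ be its largest eigenvalue and $u$ its positive eigenvector with $\sum_iu_i^2=1$. We extend $u$ to the torus by
$$\lambda u(x)=\sum_jW(x,x_j)u_j. \tag{3}$$

### A. Regular Configurations

**Lemma 1. (Local regularity)** For a regular configuration, $\lambda\asymp m$, and $u(y)\le Cu(x)$ whenever $|x-y|\le\varepsilon$. Along an even sequence, $\lambda/m\to1$, and $u(y)/u(x)\to1$ uniformly for $|x-y|\le C\varepsilon$. The second statement also holds when $\varepsilon$ is fixed and $\nu\to\infty$.

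*Proof.* Cells are cliques and degrees are at most $Cm$, so $\lambda\asymp m$. Let $\Sigma_S$ be the sum of $u$ over the nodes of a cell $S$. By (3), $\lambda u(x)\ge\Sigma_S$ on $S$ and on the cells touching it. Summing over the nodes of a cell shows that touching cells have comparable sums. Hence $u\asymp\Sigma_S/m$ on $S$, which proves the first statement.

Along an even sequence all degrees are $(1+o(1))m$, so $\lambda/m\to1$. For any choice of points $x$, the functions $y\mapsto u(x+\varepsilon y)/u(x)$ are locally bounded above and below. They are asymptotically equicontinuous by (3), because the symmetric difference of two nearby balls holds a small fraction of $m$ nodes. Every locally uniform limit satisfies the hypothesis of (T3), so it equals $1$. ∎

Put $p=300$ and $\gamma=1/100$. Let $h$ be the multiple of $u$ for which $\log h$ has average zero over the torus, and set
$$\Omega=\tfrac12\operatorname{avg}\big(h^{2p}+h^{-2p}\big)\ge1.$$

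**Definition 2.** A configuration is *tame* if it is regular and $\Omega\le4$. A sequence is *flat* if it is even and $\Omega\to1$.

For a tame configuration and a cube $S$ of side $s\ge s_0$, Hölder's inequality and Lemma 1 give
$$u^2\asymp h^2/\nu,\qquad \operatorname{avg}_Sh^{\pm2}\le Cs^{-\gamma},\qquad h^{\pm2}\le C\varepsilon^{-\gamma}. \tag{4}$$

We will use the function $h$ of one configuration $X$ on a second configuration $X'$. For a vector $f$ on $X'$, define
$$\mathcal K(f)=\frac1{2\nu m\delta}\sum_{x,y\in X'}W(x,y)h(x)h(y)\big(f(x)-f(y)\big)^2.$$
Let $f_{s_0}$ be the step function of the cell means of $f$. Let $f_s$ be the average of $f_{s_0}$ over dyadic cubes of side $s$.

**Lemma 2. (Sobolev inequality)** Let $X$ be tame and $X'$ regular. For dyadic $s\in[s_0,R]$ and $2\le q\le5$,
$$\|f-f_s\|_q^2\le Cs^{2-d+2d/q-\gamma}\,\mathcal K(f).$$

*Proof.* On each cell, let $G$ be $s_0^{-1}$ times the sum of the absolute differences between the mean of $f$ there and its means on the touching cells. Jensen's inequality gives $\int h^2G^2\le C\mathcal K(f)$. On a dyadic cube $S$ of side $s\ge2s_0$, the $L^1$ Poincaré inequality for a grid, Cauchy–Schwarz and (4) give
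$$\sup_S|f_{s/2}-f_s|^2\le C(s\operatorname{avg}_SG)^2\le Cs^{2-d-\gamma}\int_Sh^2G^2.$$
Summing over $S$ and using $q\ge2$ gives the stated bound for $f_{s/2}-f_s$. Likewise, the variances of $f$ within cells sum to at most $Cs_0^{2-d-\gamma}\mathcal K(f)$, which bounds $f-f_{s_0}$. The exponent in the lemma is at least $0.19$, so the sum over scales is geometric. ∎

### B. The Leading Eigenvector of a Typical Configuration

We follow the strategy of bounding the influence of one random variable by a Green function, as in [11].

**Lemma 3. (Influence of one node)** Let $\varepsilon$ be small, let $\nu\ge\varepsilon^{-4}$ be any intensity, and let $X$ be tame. There is a function $g\geq0$ with
$$\sup g\le C\sqrt\varepsilon,\qquad \sup_x\ \nu\int g(x,y)^2dy\le\frac C{\nu\varepsilon^4},$$
and the following property. If adding or deleting a node $y$ gives a regular configuration, with function $h'$, then $|\log h'(x)-\log h(x)|\le g(x,y)$ for all $x$.

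*Proof.* Let $W^k(x,y)$ count the $k$-step walks from $x$ to $y$ whose inner points lie in $X$. Set
$$P_k(x,y)=\frac{W^k(x,y)}{\lambda^ku(x)u(y)},\qquad \pi_i=u_i^2,\qquad Pf(x)=\sum_j\pi_jP_1(x,x_j)f(x_j).$$
Then $P$ is a Markov operator, reversible with respect to $\pi$, with $k$-step densities $P_k$. We first bound $P_k$ by Nash's method [12].

Adjacent nodes have at least $cm$ common neighbors. Therefore
$$\|f\|_\pi^2-\|Pf\|_\pi^2=\frac1{2\lambda^2}\sum_{i,j}(W^2)_{ij}u_iu_j(f_i-f_j)^2\ge c\varepsilon^2\mathcal K(f).$$
Hölder's inequality and Lemma 2 with $1/p+2/q=1$ give $\|f-f_s\|_\pi^2\le Cs^{2-2\gamma}\mathcal K(f)$. By (4), a cube of side $s$ has $\pi$-mass at least $cs^{d+\gamma}$. Hence $\operatorname{Var}_\pi f\le C\mathcal K(f)$ and
$$\|f\|_\pi^2\le Cs^{2-2\gamma}\mathcal K(f)+Cs^{-d-\gamma}\|f\|_{L^1(\pi)}^2.$$

Apply these bounds to $f=P_k(x,\cdot)-1$, and write $e_k=\|f\|_\pi^2$. We have $\|f\|_{L^1(\pi)}\le2$ and $e_k\le e_1\le\sup P_1\le C\varepsilon^{-d-\gamma}$. When $e_k$ is large, choose $s\asymp e_k^{-1/(d+\gamma)}$. Since $(2-2\gamma)/(d+\gamma)>5/8$, we obtain in all cases
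$$e_k-e_{k+1}\ge c\varepsilon^2\max\{e_k,e_k^{13/8}\}.$$
Thus $e_k^{-5/8}$ and $-\log e_k$ each grow by at least $c\varepsilon^2$ per step. For $k\ge2$, split a walk in half and use Cauchy–Schwarz. Together with the bound on $P_1$, this gives
$$|P_k(x,y)-1|\le A_k:=C(k\varepsilon^2)^{-8/5}e^{-ck\varepsilon^2}\qquad(k\geq1).$$

Now let $u'$ and $(1+\eta)\lambda$ belong to the changed configuration. Scale $u'$ so that $f=u'/u$ has $\pi$-mean one. By (3),
$$(1+\eta)f=Pf\pm u(y)^2f(y)P_1(\cdot,y),$$
with the plus sign for an addition. Taking $\pi$-means gives $\eta=\pm u(y)^2f(y)$.

For a deletion, the restriction of $u$ is a test vector showing that $\eta\ge-2u(y)^2\geq-C\varepsilon^{4-\gamma}$. In particular $f(y)\le2$. In both cases $(1+\eta)^{-k}\le e^{k\varepsilon^3}$, so iteration gives the convergent series
$$f-1=\eta\sum_{k\ge1}(1+\eta)^{-k}\big(P_k(\cdot,y)-1\big).$$
By (4), $u(y)^2\sum_ke^{k\varepsilon^3}A_k\le C\varepsilon^{4-\gamma-16/5}\le C\sqrt\varepsilon$. Evaluating the series at $y$ shows that $f(y)\le2$ for an addition as well. Hence
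$$|f(x)-1|\le g_0(x,y):=2u(y)^2\sum_ke^{k\varepsilon^3}|P_k(x,y)-1|\le C\sqrt\varepsilon.$$

Lemma 1 gives $\nu\int W(z,y)u(y)\,dy\le Cmu(z)$, and so $\int h(y)^2P_j(x,y)\,dy\le C$. Hölder's inequality for the measure $h^2|P_j-1|\,dy$ then gives
$$\int h^4|P_j-1|\,dy\le CA_j^{1/(p-1)}\le C(j\varepsilon^2)^{-0.01}.$$
Consequently
$$\nu\int g_0^2\,dy\le\frac C\nu\sum_{j\le k}e^{2k\varepsilon^3}A_k(j\varepsilon^2)^{-0.01}\le\frac C{\nu\varepsilon^2}\sum_k(k\varepsilon^2)^{-0.61}e^{-ck\varepsilon^2}\le\frac C{\nu\varepsilon^4}.$$
Take $g=2g_0+2\operatorname{avg}_xg_0$. ∎

Lemma 3 assumes tameness. We next obtain tameness from translation invariance and continuity in the intensity.

**Lemma 4. (Typical configurations are flat)** For the Poisson process on $\mathbb T_R$, $\Omega\to1$ in probability.

*Proof.* Keep $\varepsilon$ fixed and allow $\nu$ to be any intensity at least as large as the true one. By (2), $\sigma^2=1/(\nu\varepsilon^4)$ is at most $C/t$. Set $\Omega=\infty$ when $h$ is undefined. Define
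$$\chi_0=\min\{1,(3-\Omega)_+\},\qquad \chi=\chi_0\mathbf 1_{\rm regular},\qquad F_x^\pm=\chi\,h(x)^{\pm p}.$$

Suppose that $X$ and every $X\cup y$ are regular. If $\Omega(X)>4$, the deletion case of Lemma 3 forces $\Omega(X\cup y)>3$, so all increments vanish. If $\Omega(X)\le4$, the addition case gives
$$|D_y\chi|\le C\operatorname{avg}_x\big[(h^{2p}+h^{-2p})(x)\,g(x,y)\big],\qquad |D_yF^\pm_x|\le Ch(x)^{\pm p}\big(g(x,y)+|D_y\chi|\big).$$
By Jensen's inequality, $\nu\int(D_y\chi)^2dy$ and $\operatorname{avg}_x\nu\int(D_yF_x^\pm)^2dy$ are then at most $C\sigma^2$.

We always have $\operatorname{avg}_x(F_x^\pm)^2\le6$. The remaining configurations therefore contribute at most $C\nu\varepsilon^{-d}e^{-cm}$ to the expectations of these quantities. This is at most $C\sigma^2$ because $m\ge c/\varepsilon$. By (T2),
$$\operatorname{Var}\chi\le C\sigma^2,\qquad \operatorname{avg}_x\operatorname{Var}F_x^\pm\le C\sigma^2.$$

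The mean $\mathbb EF_x^\pm$ does not depend on $x$. Hence $\mathbb E[\chi^2w]\le C\sigma^2$, where $w$ is the sum of the spatial variances of $h^p$ and $h^{-p}$. Their spatial means $a_+$ and $a_-$ are at least $1$, by Jensen's inequality. Their spatial covariance is $1-a_+a_-$, so $a_+a_-\le1+w/2$. Thus
$$\Omega=\tfrac12(a_+^2+a_-^2+w)\le1+w+w^2/8.$$
Since $w\le6$ when $\chi>0$, we obtain
$$\mathbb E[\chi^2(\Omega-1)]\le C\sigma^2. \tag{5}$$

If $0<\chi<1$, then $\Omega\ge2$. So (5) and the bound on $\operatorname{Var}\chi$ show that $\beta(\nu)=\mathbb E\chi_0$ satisfies $\beta^2(1-\beta)\le C\sigma$. In other words, $\beta$ is always close to $0$ or close to $1$. It is continuous in $\nu$, and it tends to $1$ as $\nu\to\infty$ by Lemma 1. Hence $\beta\ge1-C\sigma$ at the true intensity, and (5) completes the proof. ∎

### C. Comparing Two Configurations

**Lemma 5. (Continuum limit)** Let $X$ be a flat sequence, $X'$ an even sequence, and $v$ vectors on $X'$.

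(a) For each $\eta>0$, $\|v\|_4^2\le\eta\,\mathcal K(v/h)+C_\eta\|v\|^2$. If $\mathcal K(v/h)+\|v\|^2$ is bounded, a subsequence of $v$ converges in $L^4$.

(b) If $v\to f$ in $L^2$, then $\liminf\mathcal K(v/h)\ge\int|\nabla f|^2$. If $f$ is smooth, then $hf\to f$ in $L^2$ and $\mathcal K(f)\to\int|\nabla f|^2$.

*Proof.* Flatness gives $h^{\pm1}\to1$ in $L^{20}$. By Lemma 1, the same holds for the values of $h^{\pm1}$ on $X'$. Put $w=v/h$.

(a) We have $\|v\|_4\le C\|w\|_5$ and $\|v-w\|_4=o(1)\|w\|_5$. For $s\le1$, Lemma 2 gives $\|w-w_s\|_5^2\le Cs^{0.19}\mathcal K(w)$. For fixed $s$, the function $w_s$ lies in a fixed finite-dimensional space and is bounded by $C_s\|v\|$. Both claims follow.

(b) As in [4], we replace sums by integrals. Take dyadic cubes whose side is $o(\varepsilon)$, decreasing slowly enough for evenness to apply, and divide each cube equally among its nodes. Every node receives volume $(1+o(1))/\nu$. This turns $w$ into a function $\tilde w$ with $\tilde w\to f$ in $L^1$. For some $\varepsilon'=(1-o(1))\varepsilon$,
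$$\mathcal K(w)\ge\frac{1-o(1)}{2\delta}\int h(x)^2\operatorname{avg}_{|y-x|\le\varepsilon'}\big(\tilde w(x)-\tilde w(y)\big)^2dx.$$
For smooth $g$, apply $h^2A^2\ge2AB-h^{-2}B^2$ with $A=\tilde w(x)-\tilde w(y)$ and $B=g(x)-g(y)$. Symmetry in $x,y$ and Taylor's formula give
$$\liminf\mathcal K(w)\ge-2\int f\,\nabla^2g-\int|\nabla g|^2.$$
The supremum over $g$ is $\int|\nabla f|^2$. For smooth $f$, the same replacement and Taylor's formula give the stated limit. ∎

Let $\zeta=\xi_{X'}-\xi_X$. This measure has an atom of size $\pm1/(\nu\delta)$ at each node of $X\triangle X'$. Expanding the square in $\mathcal K$ and using (3) for $X$ gives an exact identity for every $v$ on $X'$:
$$\frac{\lambda\|v\|^2-\langle v,Wv\rangle}{m\delta}=\mathcal K(v/h)-\int\frac1m\sum_{x\in X'}W(x,y)\,v(x)^2\,\frac{h(y)}{h(x)}\ \zeta(dy). \tag{6}$$
Here $\lambda$ and $h$ belong to $X$, while the matrix $W$ belongs to $X'$.

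**Lemma 6. (Reference eigenvalue)** There is a deterministic $\lambda_*=(1+o(1))m$, independent of $R$, such that $(\lambda/\lambda_*-1)/\delta\to0$ in probability for the Poisson process on $\mathbb T_R$.

*Proof.* Let $\lambda_U$ be the largest eigenvalue of the subgraph in a unit cube $U$. Take $X'=X$ in (6). Lemmas 4 and 5 show that $(1-\lambda_U/\lambda)/\delta$ converges in probability to the lowest Dirichlet eigenvalue $d\pi^2$ of the cube.

For two disjoint unit cubes, the variables $\delta^{-1}\log\lambda_U$ are independent and identically distributed, and their difference tends to zero in probability. Hence each differs from its median by a quantity that tends to zero in probability. Let $\lambda_*$ be $1+d\pi^2\delta$ times a median of $\lambda_U$. ∎

On any configuration, we now define
$$\mathcal H(v)=\frac1\delta\Big(\|v\|^2-\frac{\langle v,Wv\rangle}{\lambda_*}\Big).$$
An eigenvalue $\lambda_*(1+\delta E)$ is said to have *height* $E$. For a region $U$, let $E(U)$ be the height of the largest eigenvalue of the subgraph in $U$. It is the maximum of $-\mathcal H$ over unit vectors supported in $U$.

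For a fixed cube $S$, $\operatorname{Var}\xi(S)=O(1/t)$. We can therefore choose events $\mathcal G_R$, of probability tending to one, such that every sequence drawn from them has three properties: it is flat, $\lambda=\lambda_*(1+o(\delta))$, and $\xi(S)\to0$ for each dyadic cube $S$.

For $X\in\mathcal G_R$ and even $X'$, identity (6) and Lemma 1 give
$$\mathcal H(v)=(1+o(1))\,\mathcal K(v/h)-\int(1+o(1))\,\overline{v^2}\,d\zeta+o(1)\|v\|^2. \tag{7}$$
Here $\overline{v^2}(y)=m^{-1}\sum_{x\in X'}W(x,y)v(x)^2$, and all $o(1)$ terms are uniform.

The next lemma makes (7) available for rare configurations. Its proof uses Marton's coupling [13].

**Lemma 7. (Repairing a rare configuration)** For large $N$, with probability at least $1-2e^{-3t}$, a Poisson configuration $X'$ on $\mathbb T_R$ has the following property. For every $\varphi\ge0$ that is constant on cells, there is $X\in\mathcal G_R$ with
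$$\int\varphi\,d|\zeta|\le C_R\|\varphi\|_2.$$

*Proof.* Irregularity has probability less than $e^{-3t}$. Suppose that the set $\mathcal B$ of regular configurations without the property has probability greater than $e^{-3t}$. It suffices to consider countably many $\varphi$, so we can choose a witness $\varphi$ measurably on $\mathcal B$. Scale it so that $\|\varphi\|_2=1$. Regularity gives $\sum_{x\in X'}\varphi(x)^2\le C\nu$.

By the Poisson tail bound, there is $n=\nu R^d+O(\sqrt{t\nu})$ such that $n$ independent uniform points form a member of $\mathcal B$ with probability at least $e^{-4t}$. Let $x_1',\dots,x_n'$ be such points conditioned on $\mathcal B$. Let $q_j$ be the density of $x_j'$ given its predecessors. In this proof, densities and integrals refer to the uniform probability measure.

Put $J_j=\int q_j\log q_j$. The chain rule for relative entropy gives $\sum_j\mathbb EJ_j\le4t$. Taylor's formula gives
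$$\int\frac{(q_j-1)_+^2}{q_j}+\int(1-q_j)_+^2\le2J_j.$$

Put $\beta_j=(1-1/q_j(x_j'))_+$ and $\tau_j=\int(1-q_j)_+$. Given all the $x_j'$, proceed independently for each $j$. With probability $\beta_j$, draw $x_j$ from the density $(1-q_j)_+/\tau_j$; otherwise put $x_j=x_j'$. Given the earlier pairs, $x_j$ is uniform, so the $x_j$ are independent and uniform. The conditional mean of $\beta_j$ given $x'_1,\dots,x'_{j-1}$ is $\tau_j$.

By Cauchy–Schwarz, the expected $\varphi$-weights of the removed and the inserted points satisfy
$$\mathbb E\sum_j\beta_j\varphi(x_j')\le\Big(C\nu\,\mathbb E\sum_j\beta_j^2\Big)^{1/2}\le C\sqrt{t\nu},$$
$$\mathbb E\sum_j\frac{\beta_j}{\tau_j}\int\varphi\,(1-q_j)_+\le C\,\mathbb E\sum_j\sqrt{J_j}\le C\sqrt{t\nu}.$$

Finally, change the number of points to an independent Poisson number with mean $\nu R^d$, by adding uniform points or deleting a random subset. This changes a further expected weight of at most $C\sqrt{t\nu}$. The resulting $X$ is Poisson, so it lies in $\mathcal G_R$ with probability at least $3/4$. Since $\sqrt{t\nu}\asymp\nu\delta$, Markov's inequality contradicts the choice of $\varphi$ when $C_R$ is large. ∎

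For a bounded function $\varphi$, let $\|\varphi\|_*$ be the $L^2$ norm of the cellwise supremum of $|\varphi|$. The property in Lemma 7 extends to such functions with this norm. It also applies to two functions at once, by adding them after normalization.

## IV. Localization of the Graph Fourier Basis

Tile the original torus by $M$ equal boxes of side $L=(1+o(1))t^2$. By (2), $M=e^tt^{O(1)}$. We first study one box $B=[0,L)^d$, together with the nodes in $B^+=[-L,2L)^d$.

A *partition at scale $R$* is a family of $C/R$-Lipschitz functions $\chi_k\ge0$ with bounded overlap and $\sum_k\chi_k^2=1$. We use the IMS localization formula [14], which follows from $1-\sum_k\chi_k(x)\chi_k(y)=\frac12\sum_k(\chi_k(x)-\chi_k(y))^2$. When the degrees are at most $Cm$, it gives
$$\Big|\mathcal H(v)-\sum_k\mathcal H(\chi_kv)\Big|\le CR^{-2}\|v\|^2, \tag{8}$$
where $C$ is independent of $R$.

### A. Local Limit

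For $k\ge2$, consider three conditions.

1. Every dyadic cube of side $2^{-k}s_0$ in $B^+$ holds its expected number of nodes, up to a factor $1\pm1/k$.
2. Every cube in $B^+$ with integer corners and side $R=2^k$, viewed as a torus, has the property of Lemma 7.
3. Any family of at most $k$ disjoint dyadic cubes $S\subset B^+$ with sides in $[2^{-k},1]$ satisfies $\sum_S\xi(S)^2/|S|\le(1+1/k)\|Q\|_4^4$.

For fixed $k$ and large $N$, each condition fails with probability at most $e^{-(1+c_k)t}$, where $c_k>0$. For the first two this follows from (2) and Lemma 7.

For the third, there are $t^{O(1)}$ families. For each family, put $Z=(\xi(S)/\sqrt{|S|})_S$. For a unit vector $e$ and $\beta=O(t)$, the Poisson generating function gives
$$\log\mathbb E\exp(\beta\, e\cdot Z)=(1+o(1))\frac{\beta^2}{2\nu\delta^2}.$$
Chernoff's bound over a fine finite net of directions, together with (2), proves the claim.

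**Definition 3.** Choose $k_N\to\infty$ so slowly that the three conditions hold for all $k\le k_N$ with probability at least $1-e^{-t-\sqrt t}$. This event is $\mathcal A$, and its configurations are *admissible*.

Take a sequence of admissible configurations and translate each by an integer point at bounded distance from $B$. By condition 3, along a subsequence there is $V\in L^2(\mathbb R^d)$ with
$$\xi(S)\to\int_SV\ \text{ for every dyadic cube }S,\qquad \|V\|_2^2\le\|Q\|_4^4. \tag{9}$$
Indeed, the limits of $\xi(S)/|S|$ form an $L^2$-bounded dyadic martingale. If we follow two disjoint cubes with integer corners and fixed sizes, the squared norms of the two limits on those cubes also sum to at most $\|Q\|_4^4$.

**Lemma 8. (The fluctuation acts as a potential)** Assume (9). Let the vectors $v$ be supported in a fixed bounded set, with $\|v\|\le1$ and $\mathcal H(v)\le C$. Then a subsequence converges in $L^4$ to some $f\in H^1(\mathbb R^d)$, and along it
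$$\liminf\mathcal H(v)\ge\int\big(|\nabla f|^2-Vf^2\big).$$

*Proof.* Place the support well inside a cube of side $R=2^k$. View the nodes in that cube as a configuration $X'$ on $\mathbb T_R$; this does not change $\mathcal H(v)$.

Use condition 2 with $\varphi=\overline{v^2}$, for which $\|\varphi\|_*\le C\|v\|_4^2$. Then (7) gives $\mathcal K(v/h)\le C+C\|v\|_4^2$. By Lemma 5(a), $\mathcal K(v/h)$ is bounded and a subsequence of $v$ converges in $L^4$ to some $f$. By Lemma 5(b), $f\in H^1$.

Given $\eta>0$, choose a dyadic step function $g$ with $\|f-g\|_4\le\eta$ and $\limsup\|v-g\|_4\le\eta$. Cauchy–Schwarz gives
$$\|\overline{v^2}-\overline{g^2}\|_*\le C\|v-g\|_4\|v+g\|_4.$$
Also, $\overline{g^2}-g^2$ is bounded and tends uniformly to zero outside an $O(\varepsilon)$ neighborhood of the jumps of $g$. Hence $\limsup\|\overline{v^2}-g^2\|_*\le C\eta$.

Use condition 2 again, now for both $\overline{v^2}$ and $|\overline{v^2}-g^2|$. For the new $X\in\mathcal G_R$, the integral $\int\overline{v^2}\,d|\zeta|$ is bounded, and
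$$\int\overline{v^2}\,d\zeta=\int g^2\,d\zeta+O(\eta)=\int Vf^2+O(\eta)+o(1).$$
Apply (7) and Lemma 5(b) with this $X$, and let $\eta\to0$. ∎

### B. Shape

**Lemma 9. (Shape in a box)** Consider admissible configurations and unit vectors $v$ supported in $B$ with $\limsup\mathcal H(v)\le-1$. Then $\mathcal H(v)\to-1$. There are centers $z\in B$ with $\operatorname{dist}(z,\partial B)\to\infty$ such that
$$\min_\pm\Big\|v\mp\frac{Q(\cdot-z)}{\|Q\|_2}\Big\|\to0,\qquad \max_S\Big|\xi(S)-\int_SQ(x-z)^2dx\Big|\to0,$$
where $S$ runs over the integer unit cubes in $B$. The $L^4$ norm of $v$ on each fixed ball around $z$ is bounded. Two such sequences of vectors on the same configurations cannot be orthogonal.

*Proof.* It suffices to argue along subsequences. Fix an integer $R_0$ for which the error in (8) is at most $10^{-3}$. Use a partition at that scale supported in cubes of side $2R_0$ with integer centers, which we call windows.

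By (8), the highest window meeting $B$ has height at least $0.998$ for large $N$. Move its center to the origin and pass to (9). By Lemma 8 and (T1), the integral of $V^2$ over this window is at least $0.997\|Q\|_4^4$.

Any sequence of windows disjoint from it therefore has a limit of squared norm at most $0.003\|Q\|_4^4$. By Lemma 8 and (T1) again, all such windows eventually have height at most $1/4$. Hence (8) gives $\mathcal H(w)\ge-\frac12\|w\|^2$ for every $w$ supported in $B\setminus[-3R_0,3R_0]^d$.

For $R>3R_0$, take a partition at scale $R$ with two members. Let the first, $\chi$, equal $1$ on $[-R,R]^d$ and vanish outside $[-2R,2R]^d$. By (8) and the preceding bound, $\mathcal H(\chi v)$ is bounded above. So $\chi v$ converges in $L^4$ to some $f_R$, and
$$\begin{aligned}-1\ge\liminf\mathcal H(v)&\ge\int\big(|\nabla f_R|^2-Vf_R^2\big)-\tfrac12\big(1-\|f_R\|_2^2\big)-CR^{-2}\\&\ge-\tfrac12-\tfrac12\|f_R\|_2^2-CR^{-2}.\end{aligned}$$
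The last step uses (T1). It follows that $\mathcal H(v)\to-1$ and $\|f_R\|_2^2\ge1-CR^{-2}$.

A diagonal subsequence of $v$ thus converges in $L^2(\mathbb R^d)$ to a unit function $f$. By the Gagliardo–Nirenberg inequality, the $f_R$ are bounded in $H^1$. They converge to $f$ in $L^2$, and hence in $L^4$. Therefore $\int(|\nabla f|^2-Vf^2)\le-1$, and the equality case of (T1) identifies $V$ and $f$.

Since $f$ vanishes nowhere, the center moves away from $\partial B$. Since $\|V\|_2^2=\|Q\|_4^4$, condition 3 forces $\xi(S)\to0$ for unit cubes that move away from the center. Finally, $V$ was chosen without reference to $v$ and determines $f$ up to sign. This rules out two orthogonal sequences. ∎

Lemma 9 applies to every admissible sequence, so its conclusions are uniform on $\mathcal A$. In particular, on $\mathcal A$ we have $E(B)\le1+o(1)$, and the second eigenvalue of the subgraph in $B$ has height at most $1-c$.

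### C. Statistics

**Lemma 10. (Probability of a high eigenvalue)** For fixed $E>0$,
$$\mathbb P(E(B)>E)\ge\exp\big(-tE^{2-d/2}-o(t)\big).$$

*Proof.* Fix $\eta>0$. By dilating and truncating $Q^2$ and $Q$, choose smooth compactly supported functions $V\ge0$ and $f$ with
$$\|f\|_2=1,\qquad\int\big(Vf^2-|\nabla f|^2\big)>E,\qquad\|V\|_2^2\le(E^{2-d/2}+\eta)\|Q\|_4^4.$$
Place their supports well inside a cube of side $R$ in $B$, viewed as a torus. Form $X'$ by adding to the Poisson process $X$ an independent Poisson process of intensity $\nu\delta V$. With probability tending to one, (7) applies.

For $v=hf$ we have $\overline{v^2}=(f^2+o(1))h^2$. Given $X\in\mathcal G_R$, the integral $\int h^2f^2d\zeta$ has mean $\int h^2f^2V$ and variance $O(1/(\nu\delta))$, and $\int h^2d\zeta$ has bounded mean. By Lemma 5(b), $X'$ has $E(B)>E$ with probability $1-o(1)$.

The relative entropy of the law of $X'$ with respect to that of $X$ is at most $\nu\delta^2\|V\|_2^2/2\le t(E^{2-d/2}+\eta)$. The entropy inequality for a single event gives
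$$-\log\mathbb P(E(B)>E)\le(1+o(1))\,t\,(E^{2-d/2}+\eta).$$
Let $\eta\to0$. ∎

Choose $E_0$ with $\mathbb P(E(B)>E_0)\le1/M\le\mathbb P(E(B)\ge E_0)$. By Lemmas 9 and 10, $E_0\to1$. Put
$$\theta=\nu\delta^2\|Q\|_2^2=(2-d/2)\,t,\qquad Y=\theta\,(E(B)-E_0).$$

**Lemma 11. (Exponential tail)** For every real $\alpha$, $M\,\mathbb P(Y\ge\alpha)\to e^{-\alpha}$.

*Proof.* Fix $\alpha<\beta$ and $\eta>0$. Put $\psi(Y)=\min\{(Y-\alpha)_+,\beta-\alpha\}$ and $\Phi(x)=\min\{1,(x/\eta-1)_+\}$. For each integer unit cube $S\subset B$, let $G_S=\Phi(\xi(S))\psi(Y)$. This is an increasing function of the configuration. The Mecke formula gives
$$\sum_S\mathbb E[\xi(S)G_S]=\frac1\delta\sum_S\int_S\mathbb E[D_yG_S]\,dy=\frac1{\nu\delta}\sum_S\mathbb E\sum_{x\in X\cap S}\big[G_S(X)-G_S(X\setminus x)\big]. \tag{10}$$
We evaluate the first expression, bound the second from below, and bound the third from above.

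Let $\lambda$ and $v$ be the leading eigenvalue and eigenvector in $B$, with $\|v\|=1$. Extend $v$ as in (3), and put $w(y)=v(y)^2/\nu$. The extension of $v$ is a test vector showing that adding $y$ raises $\lambda$ by at least $\lambda w(y)/(1+w(y))$. Its restriction shows that deleting a node $x$ lowers $\lambda$ by at most $\lambda w(x)/(1-w(x))$.

We first discard the complement of $\mathcal A$. Deleting $x$ lowers $\psi(Y)$ by at most $C\nu\delta w(x)$. This is trivial if $w(x)\ge1/8$. Otherwise it follows from the preceding bound when $\lambda\le2\lambda_*$, and $\psi$ does not change when $\lambda>2\lambda_*$. Deletion lowers $\Phi(\xi(S))$ by at most $1/(\eta\nu\delta)$.

Since $\sum_xw(x)=1$, the first and third integrands in (10) are at most $t^{O(1)}(1+\max_S|\xi(S)|)$. Chernoff's bound gives $\mathbb E[|\xi(S)|;|\xi(S)|>C]\le e^{-3t}$ for large $C$. The complement of $\mathcal A$ thus contributes $t^{O(1)}e^{-t-\sqrt t}=o(1/M)$ to both expressions. In the second expression we may drop it, because the integrand is nonnegative.

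On $\mathcal A\cap\{Y\ge\alpha\}$, Lemma 9 applies. The cubes with $\xi(S)>\eta$ lie within bounded distance of the center. Each of the quantities
$$\sum_S\Phi(\xi(S))\frac{\xi(S)}{\|Q\|_2^2},\qquad\sum_S\Phi(\xi(S))\int_Sv(y)^2dy,\qquad\sum_S\Phi(\xi(S))\sum_{x\in X\cap S}w(x)$$
tends uniformly to $1$ as $N\to\infty$ and then $\eta\to0$.

On these cubes, the $L^4$ bound and (3) give $v^2\le C_\eta\varepsilon^{-d/2}$, so $\delta v^2=o(1)$. Adding $y$ raises $Y$ by at least $(1-o(1))\|Q\|_2^2\delta v(y)^2$. Deleting $x$ lowers $Y$ by at most $(1+o(1))\|Q\|_2^2\delta v(x)^2$. The changes of $\Phi$ contribute at most $C_\eta\psi(Y)/t$ to the third integrand.

Write $F(\alpha)=M\,\mathbb P(Y\ge\alpha)$, so that $M\,\mathbb E\psi(Y)=\int_\alpha^\beta F$. Letting $\eta\to0$ slowly, we obtain from (10), for each fixed $\tau>0$,
$$F(\alpha)-F(\beta-\tau)\le(1+o(1))\int_\alpha^\beta F+o(1),$$
$$(1-o(1))\int_\alpha^\beta F\le F(\alpha)-F(\beta+\tau)+o(1).$$

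With $\beta=\alpha+1/4$, the first inequality gives $F(\alpha)\le2F(\alpha+1/5)+o(1)$. Since $F\le1$ on $(0,\infty)$, the functions $F$ are locally bounded. By Helly's theorem they have subsequential limits. Each limit satisfies $F(\alpha)-F(\beta)=\int_\alpha^\beta F$ at its continuity points, so it equals $ce^{-\alpha}$. The choice of $E_0$ gives $c=1$. ∎

We now pass from one box to the whole graph.

**Theorem 1. (Shape and statistics of the low-frequency basis vectors)** Let $d\le3$, assume (1), and fix $K$. There are deterministic numbers $a=(1+o(1))m$ and random points $z_1,\dots,z_K$ of the unit torus with the following properties.

(a) For each $k\le K$, in probability,
$$\min_\pm\sum_i\left(\mathbf v_k(i)\mp\frac{Q\big((x_i-z_k)/\ell\big)}{\sqrt{N\ell^d}\,\|Q\|_2}\right)^2\to0,$$
where $x_i-z_k$ is the shortest displacement on the torus.

(b) The pairs $\big((\lambda_k-a)/b,\ z_k\big)$, $k\le K$, converge jointly in distribution. The limit consists of the $K$ points with largest first coordinate in a Poisson process of intensity $e^{-y}\,dy\,dz$ on $\mathbb R\times(\mathbb R^d/\mathbb Z^d)$.

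*Proof.* Put $a=\lambda_*(1+\delta E_0)$, and note that $\lambda_*\delta/\theta=(1+o(1))b$. Let $Y_j$ and $\psi_j$ be the rescaled leading eigenvalue and the leading unit eigenvector of the $j$th box.

The $Y_j$ are independent and identically distributed. By Lemma 11, together with the positions of the boxes, they converge to the stated Poisson process. Since $Me^{-t-\sqrt t}\to0$, all boxes are admissible with probability tending to one.

Number the boxes so that $Y_1\ge Y_2\ge\cdots$. For a large fixed $T$, the following holds outside an event of arbitrarily small probability. The values $Y_1,\dots,Y_{K+1}$ lie in $(-T,T)$, their gaps exceed $1/T$, and their boxes do not touch.

Take a partition at scale $t$ with one member $\chi_j$ supported in each box. Let the other members be supported in $O(Mt^{d-1})$ cubes of side $4t$ along the walls between boxes. A box contains $ct^d$ disjoint cubes of this size. By independence and Lemma 11, one such cube has height at least $E_0-T/\theta$ with probability at most $Ce^T/(Mt^d)$. So with probability $1-O(e^T/t)$, no wall cube is this high.

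Consider the quadratic form
$$\mathcal S(v)=\theta\big(-\mathcal H(v)-E_0\|v\|^2\big)+T\|v\|^2.$$
It is nonpositive on each wall cube. By Lemma 9, it has at most one positive eigenvalue on each box. Since $\theta/t^2\to0$, (8) gives
$$\mathcal S(v)\le\sum_j(Y_j+T)_+\langle v,\chi_j\psi_j\rangle^2+o(1)\|v\|^2. \tag{11}$$

The vectors $\chi_j\psi_j$ are orthogonal and have norm at most one. By the min-max principle, the $k$th eigenvalue of $\mathcal S$ is at most $Y_k+T+o(1)$ for $k\le K$. It is at least $Y_k+T$, because no edge joins the supports of $\psi_1,\dots,\psi_k$. This proves (b), with $z_k$ the center that Lemma 9 assigns to $\psi_k$.

Let $v_k=\sqrt\nu\,\mathbf v_k$, so that $\|v_k\|=1$. We show by induction that $\min_\pm\|v_k\mp\psi_k\|\to0$ and $\|\chi_k\psi_k-\psi_k\|\to0$. By the induction hypothesis, $\langle v_k,\chi_j\psi_j\rangle\to0$ for $j<k$. Inequality (11), Bessel's inequality and the gap $Y_k-Y_{k+1}>1/T$ then force $\langle v_k,\chi_k\psi_k\rangle^2\to1$. Since $(1-\chi_k)^2\le1-\chi_k^2$, both claims follow. Lemma 9 and the exponential decay of $Q$ now give (a). ∎

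In particular, $\mathbb P(\lambda_1\le a+by)\to\exp(-e^{-y})$.

**Localization measures.** Take the fewest largest entries of a vector that carry $95\%$ of its energy. The energy concentration ratio (ECR) of [1] is their share of all nodes. The normalized geodesic distance (NGD) is their average graph distance divided by the diameter of the graph.

**Corollary 1.** Under the assumptions of Theorem 1, define $\rho$ by $\int_{|x|\le\rho}Q^2=0.95\|Q\|_2^2$. For fixed $k$, in probability,
$$\frac{\operatorname{ECR}(\mathbf v_k)}{\omega_d\rho^d\ell^d}\to1,\qquad\operatorname{NGD}(\mathbf v_k)\to0.$$

*Proof.* The norm of the $n$ largest entries is a $1$-Lipschitz function of a vector. By Theorem 1 and evenness, the largest $\lfloor\omega_ds^d\nu\rfloor$ entries carry energy tending to $\int_{|x|\le s}Q^2/\|Q\|_2^2$. This is strictly increasing in $s$, which gives the first limit.

More than $2\omega_d\rho^d\nu$ entries exceed $c/\sqrt\nu$ in magnitude, so all selected entries do. By Theorem 1, all but $o(\nu)$ entries of this size lie within rescaled distance $C$ of the center. By regularity, nodes there are at graph distance $O(1/\varepsilon)$ from each other. The diameter is at least $c/(\ell\varepsilon)$, which gives the second limit. ∎

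## V. Graph Signal Processing Tasks: Approximation

Let $\Pi_K$ be the orthogonal projection onto $\mathbf v_1,\dots,\mathbf v_K$. The normalized error of approximating a signal $\mathbf x$ with bandwidth $K$ is $\|\mathbf x-\Pi_K\mathbf x\|^2/\|\mathbf x\|^2$. For a node set $\Gamma$, let $I_\Gamma$ be the coordinate projection onto $\Gamma$.

**Theorem 2. (Bandwidth needed for a continuous signal)** Let $d\le3$ and assume (1). Let $\mathbf x$ consist of the samples of a fixed nonzero continuous function on the unit torus. The following limits hold in probability.

(a) Let $K\le\ell^{-(1-\eta)d}$ for a fixed $\eta\in(0,1)$. There is a random node set $\Gamma$ with $|\Gamma|/N\to0$ and $\|(I-I_\Gamma)\Pi_K\|_{\rm op}\to0$. In particular, the normalized error tends to $1$.

(b) There is $C=C(d)$ such that the normalized error tends to $0$ when $K\ge C\ell^{-d}$.

*Proof.* Let $\Pi^E$ be the spectral projection onto heights greater than $E$. We may assume that all boxes are admissible.

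(a) Fix $E>0$. Take a partition at a fixed scale for which the error in (8) is at most $E/4$. Call one of its supporting cubes bad if its height exceeds $E/4$. Embed the cube in a larger torus $\mathbb T_R$. Lemma 6 then shows that it is bad with probability $o(1)$. By (8), the subgraph $G$ on the nodes outside all bad cubes has spectral radius at most $\mu=\lambda_*(1+\delta E/2)$.

Let $\Gamma$ consist of the nodes within distance $\tau$ of a bad cube, where $\tau\to\infty$ so slowly that $|\Gamma|/N\to0$. As in Carne's bound [15], we use the Chebyshev polynomial $T_k$, here with $k=\lfloor\tau/\varepsilon\rfloor$.

If $w$ vanishes on $\Gamma$, walks of length at most $k$ from its support stay in $G$. Hence $\|T_k(W/\mu)w\|\le\|w\|$. At heights above $E$, the polynomial is at least $\frac12e^{c\tau\sqrt E}$. Therefore
$$\|\Pi^E(I-I_\Gamma)\|_{\rm op}\to0,\qquad\text{and so}\qquad\|\Pi^E\mathbf x\|=o(\|\mathbf x\|). \tag{12}$$

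Now choose $E$ with $E^{2-d/2}<\eta$, and take $cM$ boxes that do not touch. By Lemma 10, more than $K$ of them have height above $E$ with probability tending to one. Then the range of $\Pi^E$ contains that of $\Pi_K$, which proves (a).

(b) We first bound the rank of $\Pi^{-1}$, the projection onto heights above $-1$. Take a partition at scale $1$, with error constant $C_0$ in (8). There is a fixed $k$ with the following property for large $N$. If $v$ is supported in one of the supporting cubes and sums to zero on each dyadic cube of side $2^{-k}$, then $\mathcal H(v)\ge(C_0+2)\|v\|^2$. Otherwise Lemma 8 would produce a unit function with integral zero on every dyadic cube.

Impose these linear conditions on every $\chi_jv$. By (8), $\mathcal H(v)\ge2\|v\|^2$ on a subspace of codimension at most $C\ell^{-d}$. Hence $\Pi^{-1}$ has rank at most $C\ell^{-d}$.

It remains to show that this projection captures $\mathbf x$. Fix $\kappa>0$ and a smooth function $\varphi$, compactly supported in $(0,1)^d$, with $\|\varphi-1\|_{L^2((0,1)^d)}\le\kappa$. Pack the torus with disjoint cubes of a fixed dyadic side $R$.

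By Lemma 5 and (7) with $X'=X$, all but a vanishing fraction of these cubes support a vector close to $\varphi(\cdot/R)$ on which $\mathcal H$ equals $R^{d-2}\|\nabla\varphi\|_2^2+o(1)$. Multiply each vector by the value of the continuous function at the center of its cube, and call the sum $\tilde{\mathbf x}$. No edge joins different summands. Thus, with probability tending to one,
$$\|\mathbf x-\tilde{\mathbf x}\|\le C\kappa\|\mathbf x\|,\qquad\mathcal H(\tilde{\mathbf x})\le C_\kappa R^{-2}\|\mathbf x\|^2.$$

By the proof of Theorem 1, all heights are at most $2$ with probability tending to one. For each $E>0$, the spectral theorem then gives
$$\|(I-\Pi^{-1})\tilde{\mathbf x}\|^2\le\mathcal H(\tilde{\mathbf x})+E\|\tilde{\mathbf x}\|^2+2\|\Pi^E\tilde{\mathbf x}\|^2.$$
Apply (12) and let $N\to\infty$. Then let $R\to\infty$, and finally $E,\kappa\to0$. ∎

Part (a) says that every signal in the low band is concentrated on the same small set of nodes, so these signals are localized in the vertex and the spectral domain at once.

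## VI. Conclusions

Earlier work bears on these results from two directions. The first is the spectral convergence of graph Laplacians [4], [5], where the limits are ordinary Fourier modes. The different behavior of the adjacency matrix was observed in [1] and has been studied numerically in [16].

The second is the theory of random Schrödinger operators. The prediction that a rare fluctuation of the potential produces the profile $Q$ goes back to Halperin and Lax [17]. Deriving large deviations from concentration and typical behavior is an idea from Gaussian analysis [18]. The reduction to independent boxes is standard; see, for example, [19]. The closest rigorous results known to us are the following.

- For a white-noise potential on the line, Dumaz and Labbé [20] proved Poisson statistics at the spectral edge and found the limiting shape of the eigenfunctions. Theorem 1 gives these conclusions for geometric graphs and includes dimensions two and three.
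- For white-noise potentials in dimensions two and three, Chouk and van Zuijlen [21] and Hsu and Labbé [22] found the leading order of the extreme eigenvalues. The fluctuations and the shape are conjectured in [22]. Theorem 1 is the counterpart of that conjecture for geometric graphs; we do not prove it for the continuum operator.
- For band random graphs on a cycle, [23] identifies a localization transition at the upper spectral edge. For sparse Erdős–Rényi graphs, [24] proves Poisson statistics with eigenvectors attached to single vertices of large degree. In both models the edges are independent. Here they are dependent, and a leading eigenvector extends over a growing number of hops.

We showed that, under (1), the first adjacency basis vectors are randomly placed copies of one bump of width $\ell$. Approximating a continuous signal takes bandwidth $\ell^{-d+o(1)}$, about the number of such bumps needed to cover the torus. These results are for uniform Poisson nodes in dimension at most three. The centering $a$ is defined through a quantile, without a closed formula. Theorem 2 concerns the first $K$ basis vectors and does not cover the best choice of $K$ vectors.

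## References

[1] S. Chen, R. Varma, A. Singh, and J. Kovačević, "Signal representations on graphs: Tools and applications," arXiv:1512.05406, 2015.

[2] A. Sandryhaila and J. M. F. Moura, "Discrete signal processing on graphs," *IEEE Trans. Signal Process.*, 2013.

[3] D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega, and P. Vandergheynst, "The emerging field of signal processing on graphs," *IEEE Signal Process. Mag.*, 2013.

[4] N. García Trillos and D. Slepčev, "A variational approach to the consistency of spectral clustering," *Appl. Comput. Harmon. Anal.*, 2018.

[5] J. Calder and N. García Trillos, "Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs," *Appl. Comput. Harmon. Anal.*, 2022.

[6] M. I. Weinstein, "Nonlinear Schrödinger equations and sharp interpolation estimates," *Comm. Math. Phys.*, 1983.

[7] M. K. Kwong, "Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\mathbb R^n$," *Arch. Rational Mech. Anal.*, 1989.

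[8] E. A. Carlen, R. L. Frank, and E. H. Lieb, "Stability estimates for the lowest eigenvalue of a Schrödinger operator," *Geom. Funct. Anal.*, 2014.

[9] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[10] J. Deny, "Sur l'équation de convolution $\mu=\mu*\sigma$," *Séminaire Brelot–Choquet–Deny*, 1959–60.

[11] A. Gloria and F. Otto, "An optimal variance estimate in stochastic homogenization of discrete elliptic equations," *Ann. Probab.*, 2011.

[12] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, 1958.

[13] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, 1996.

[14] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, 1987.

[15] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, 1985.

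[16] L. Schaefer and B. Drossel, "The different localisation properties of the eigenmodes of the Laplacian and adjacency matrix of 2D random geometric graphs," arXiv:2603.29611, 2026.

[17] B. I. Halperin and M. Lax, "Impurity-band tails in the high-density limit. I," *Phys. Rev.*, 1966.

[18] M. Ledoux, "A note on large deviations for Wiener chaos," *Séminaire de Probabilités XXIV*, 1990.

[19] M. Biskup and W. König, "Eigenvalue order statistics for random Schrödinger operators with doubly-exponential tails," *Comm. Math. Phys.*, 2016.

[20] L. Dumaz and C. Labbé, "Localization of the continuous Anderson Hamiltonian in 1-D," *Probab. Theory Related Fields*, 2020.

[21] K. Chouk and W. van Zuijlen, "Asymptotics of the eigenvalues of the Anderson Hamiltonian with white noise potential in two dimensions," *Ann. Probab.*, 2021.

[22] Y.-S. Hsu and C. Labbé, "Asymptotic of the smallest eigenvalues of the continuous Anderson Hamiltonian in $d\le3$," *Stoch. Partial Differ. Equ. Anal. Comput.*, 2023.

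[23] "An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs," arXiv:2612.22704, 2026.

[24] J. Alt, R. Ducatez, and A. Knowles, "Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs," *Ann. Probab.*, 2023.
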